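# Black Box Variational Inference Can Be Boosted, but Only at a Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting promises a better variational approximation in return for running an existing solver several times on residual targets. We determine what this can achieve when the solver really is a black box. Suppose that the solver maximizes the evidence lower bound (ELBO) over an arbitrary family up to $\Delta$ nats, and that the target is close to a mixture of $k$ members of that family. We prove that the optimal worst-case total variation error after $T$ calls is asymptotically $(\log k+\Delta)/\log T$, including the constant. A clipped form of the residual ELBO attains it. The lower bound applies to every boosting algorithm, even with Gaussian components, a standard Gaussian target and an exact solver. It separates black box from white box boosting exponentially.

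For Gaussian components we also prove convergence in Kullback-Leibler (KL) divergence to the level of the best $k$-component mixture. This guarantee is dimension-free, needs no regularity of the target, and has an optimal exponent up to a logarithmic factor. For general families, no number of calls can guarantee a smaller KL divergence than the first call does.

## 1 Introduction

Variational inference (VI) replaces a posterior $p$ by the closest member of a tractable family $\mathcal Q$. When no single member is close enough, a mixture may be. Boosting VI builds such a mixture one component at a time [9, 17, 15].

Locatello, Dresdner, Khanna, Valera and Rätsch [16] proposed an especially convenient version. Their residual ELBO (RELBO) turns the search for the next component into an ordinary VI problem with a reweighted target. A practitioner can then keep their solver and their variational family, and simply call the solver again.

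The accompanying $O(1/T)$ rate does not cover this procedure, for two reasons. First, the Frank-Wolfe analysis concerns a linear oracle, whereas a VI solver also maximizes entropy [1]. Second, the curvature bound in [16, Theorem 2] fails as stated. The relevant second derivative is $\int(s-q)^2/q$, which is infinite for $s=\mathcal N(0,2)$ and $q=\mathcal N(0,1)$; compare [8]. Later work reports that the rate is not seen in practice [3].

This leaves the basic question open: can an unmodified VI solver be boosted, and how many calls does it take? Put $J=\log k+\Delta$, where $k$ is the size of the mixture we compete with and $\Delta$ is the solver's error. Our contributions are as follows.

- **Every solver can be boosted in total variation.** If the target is close to a $k$-component mixture, a clipped residual reaches error about $J/\log T$. The solver error $\Delta$ need not be small or decrease (Theorem 3).
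- **Gaussian solvers can be boosted in KL divergence.** For any target and any set of Gaussians, $\exp(\tilde O((1+J)/\varepsilon))$ calls come within $\varepsilon$ of the best $k$-component mixture. The hidden constant depends only on that mixture's divergence (Theorem 5).
- **No algorithm does substantially better.** The total variation rate is exactly optimal, and the KL exponent is optimal up to a logarithmic factor (Theorems 6 and 8, Corollary 9). A problem solved in $k^2$ white box steps can require $\exp(k^{c})$ calls to an exact solver.
- **The KL guarantee needs a structured family.** For general families, boosting in KL divergence is impossible (Theorem 10).

### 1.1 Related work

The Frank-Wolfe analyses of boosting VI [15, 16, 8, 3] assume a linear oracle and have constants that depend on the curvature over the family. Egorov et al. [4] derive a subproblem equivalent to the RELBO from a maximum entropy principle.

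The closest negative results are those of Campbell and Li [1]. They give examples on which the RELBO iteration degenerates or stalls, and they obtain convergence with a purpose-built Hellinger subproblem. Their examples concern one algorithm, while our lower bounds concern every way of using the solver. Adding a constant to the current mixture has been used as a stabilizing heuristic [9, 1]. We add a multiple of the target instead.

Greedy mixture approximation with a nonlinear subproblem goes back to Li and Barron [14]. Huix et al. [11] adapt it to the reverse KL divergence. It serves here as the white box benchmark. Our oracle model follows classical boosting, where the algorithm must work with any weak learner that meets its guarantee [20, 7]. Boosted density estimation [21, 2] starts from samples and uses different oracles. We know of no earlier lower bound that applies to all algorithms calling an ELBO solver and exceeds the number of components needed for approximation.

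The proofs borrow several ideas. The $\log k$ limit on the gain from mixing is due to Jaakkola and Jordan [12]. Truncating a likelihood ratio at $e^{\mathrm{KL}/\varepsilon}$ is the idea behind the classical substate theorem [13]. Lemma 4 is a self-improvement argument in the spirit of Fernique [6]. Lemma 7 uses concentration as in Milman's proof of Dvoretzky's theorem [18]. Lemma 11 uses a stopped one-dimensional form of stochastic localization [5].

Section 2 sets up the model, Section 3 gives the algorithm, and Section 4 gives the lower bounds. All proofs are in Appendix A.

**Notation.** We write $D(q\|p)$ for the KL divergence, $\mathrm{TV}(q,p)=\int(q-p)_+$ for total variation, and $H$ for entropy. Densities are identified with their measures, and $\gamma_d$ is the standard Gaussian on $\mathbb R^d$. A *Gaussian family* is any set of nondegenerate Gaussians on some $\mathbb R^d$. The letters $C,c$ denote positive universal constants that may change between occurrences.

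## 2 Black box solvers and boosters

A *query* is an unnormalized target $r\ge0$, and the ELBO of a density $s$ is
$$\mathcal L(s;r)=\mathbb E_s\log(r/s).$$
Every integrable $r$ is allowed. For Gaussian families we also allow any $r$ such that $\log_+r$ is integrable under every Gaussian.

A **$\Delta$-solver** for $\mathcal Q$ answers each query with some $s\in\mathcal Q$ satisfying
$$\mathcal L(s;r)\ge\sup_{s'\in\mathcal Q}\mathcal L(s';r)-\Delta .$$
It is *exact* if $\Delta=0$. If the supremum is infinite, or if $\Delta=0$ and it is not attained, the caller may name any smaller value for the answer to exceed. Our algorithm only makes integrable queries, and in its guarantees for $\Delta=0$ we assume attainment.

A **booster** makes $T$ adaptive queries and outputs a mixture of the answers, with weights of its choice. It may be randomized, may know $p$ exactly, and has unlimited computation. It learns about $\mathcal Q$ only through the answers. The RELBO algorithm [16] is the booster with queries $(p/q_{t-1})^{1/\lambda}$, where $q_{t-1}$ is the current mixture. The definition includes all of its step size rules, corrective variants and schedules for $\lambda$.

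Let $\mathrm{conv}_k(\mathcal Q)$ be the set of mixtures of at most $k$ members of $\mathcal Q$. Throughout,
$$\mathrm{OPT}_k=\inf_{q\in\mathrm{conv}_k(\mathcal Q)}D(q\|p),\qquad J=\log k+\Delta .$$
The upper bounds use the solver only through the following inequality.

**Lemma 1.** *Let $f$ be bounded below, let $\lambda>0$, and let $s$ be the answer of a $\Delta$-solver to $r=pe^{-f/\lambda}$. For every $q^\star\in\mathrm{conv}_k(\mathcal Q)$,*
$$\lambda D(s\|p)+\mathbb E_sf\le\lambda\big(D(q^\star\|p)+J\big)+\mathbb E_{q^\star}f .$$

For comparison, we record what is possible when the solver's objective may be rewritten. This is a variant of the greedy arguments in [14, 11].

**Proposition 2 (white box benchmark).** *Let $q_t=\frac1t\sum_{j\le t}s_j$, where $s_t$ minimizes $\mathbb E_s\log\frac{(t-1)q_{t-1}+s}{tp}$ over $\mathcal Q$ to within $1/t$. Then $D(q_T\|p)\le\mathrm{OPT}_k+k(1+\log T)/T$.*

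## 3 Boosting with a clipped residual

The residual $p/q_{t-1}$ can be arbitrarily large where the mixture has light tails. We limit how much weight a query may add to any region.

**Algorithm 1 (clipped residual boosting).** Set $q_0=0$. For $t=1,\dots,T$:

1. Form a penalty $f_t$.
   - Variant 0: $f_t=\min\{1,\ \alpha(t-1)(q_{t-1}/p-1)_+\}$.
   - Variant 1: $f_t=\log(\eta+q_{t-1}/p)$.
   - Variant 2: $f_t=\log(\eta+q_{t-1}/p+\eta\,\widehat q_{t-1}/p)$, with $\widehat q$ defined in (1) below and $\widehat q_0=0$.
2. Let $s_t$ be the solver's answer to $r_t=pe^{-f_t/\lambda}$.
3. Set $q_t=(1-1/t)q_{t-1}+s_t/t$.

In Variant 1 the solver maximizes
$$(1+\lambda)\,\mathbb E_s[\log p]-\lambda\,\mathbb E_s[\log s]-\mathbb E_s[\log(q_{t-1}+\eta p)] .$$
This differs from the RELBO only in the factor $1+\lambda$ and the floor $\eta p$. We take $p$ to be normalized. Appendix B removes this assumption with a small grid search.

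### 3.1 Total variation for arbitrary families

**Theorem 3.** *Let $p$ and $\mathcal Q$ be arbitrary, and let $M>1$. Run Variant 0 with a $\Delta$-solver, $\lambda=1/\log M$ and $\alpha=((M+1)T)^{-1/2}$. For every $k$ and every $q^\star\in\mathrm{conv}_k(\mathcal Q)$,*
$$\mathrm{TV}(q_T,p)\le \mathrm{TV}(q^\star,p)+\frac{D(q^\star\|p)+J}{\log M}+\sqrt{\frac{M+1}{T}} .$$

**Discussion.** With $M=T/\log^4T$ we have $\log M\sim\log T$, and the last term is $O(\log^{-2}T)$. The algorithm needs neither $k$ nor $\Delta$. The entropy term charges each answer for its mass above the level $Mp$, and this takes the place of a curvature assumption. The resulting entropy weight is about $1/\log T$, which decays far more slowly than the schedule $1/\sqrt{t+1}$ of [16].

### 3.2 KL divergence for Gaussian families

A small amount of misplaced mass can carry a large KL divergence, so we need tail bounds for log-likelihood ratios. For a density $m$ on $\mathbb R^d$, let $Sm$ be the density of $(X_1+X_2+X_3-X_4)/2$, where the $X_i$ are independent with law $m$. Every Gaussian is a fixed point of $S$. Define the probability density
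$$\widehat m=\sum_{j\ge0}2^{-j-1}S^jm. \tag{1}$$

**Lemma 4.** *Let $m$ be any density on $\mathbb R^d$, $s$ any nondegenerate Gaussian, and $L\ge0$. If $s\{\log(s/m)>L\}\le e^{-9}$, then*
$$s\{\log(s/\widehat m)>16(L+2)u\}\le e^{-u}\qquad\text{for all }u\ge1 .$$

The density $\widehat m$ does not depend on $s$. One reference density therefore gives exponential tails for all Gaussians close to $m$, whatever their means and covariances.

**Theorem 5.** *Let $\mathcal Q$ be a Gaussian family and let $p$ be any density with $\mathrm{OPT}_k\le a$. Let $\kappa\in[1,\infty]$ be such that $\Sigma\preceq\kappa\Sigma'$ for all covariances $\Sigma,\Sigma'$ in the family, where $\kappa=\infty$ imposes no condition. For $\varepsilon\in(0,1/2]$ put*
$$\lambda=\frac{\varepsilon}{4(1+J)},\qquad\eta=\frac\varepsilon8,\qquad B=\frac{(1+J)\big(a+\log(e/\varepsilon)\big)}{\varepsilon}.$$
*With any $\Delta$-solver, Algorithm 1 satisfies $D(q_T\|p)\le\mathrm{OPT}_k+\varepsilon$*

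*(a) in Variant 1, if $\log T\ge CB\min\{B,\log(\kappa B)\}$;*

*(b) in Variant 2, if $\log T\ge CB\log B$.*

**Discussion.** Since $k$ is arbitrary, a Gaussian solver with any fixed error can be boosted to within any tolerance of the optimum over $\mathrm{conv}(\mathcal Q)$. The target may be discontinuous or heavy-tailed, and the family may be unbounded. For fixed $k,\Delta,a$, part (b) gives the rate $O((\log\log T)^2/\log T)$.

Variant 1 has the same rate when $\kappa<\infty$, and its objective costs as much to evaluate as the RELBO. Variant 2 removes $\kappa$ from the near-optimal bound, but we do not claim that $\widehat q$ is cheap to evaluate.

## 4 The limits of black box boosting

The ELBO sees a collection of components only through their average density and their average entropy. Suppose that $\frac1n\sum_js_j=\int s\,\mu(ds)$, where $\mu$ is a probability measure on a set $\mathcal D$ of Gaussians and $H$ is $\mu$-integrable. By Fubini's theorem, every query satisfies
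$$\sup_{s\in\mathcal D}\mathcal L(s;r)\ \ge\ \frac1n\sum_j\mathcal L(s_j;r)+\int H\,d\mu-\frac1n\sum_jH(s_j). \tag{2}$$
We call the members of $\mathcal D$ *decoys*. Let the decoys cover a region of mass $\delta$ only with spikes narrower than $1/T$. This costs about $\delta\log T$ nats of average entropy, yet no $T$ decoys can fill the region. A solver with error $\Delta$ can afford $\delta\approx\Delta/\log T$.

**Theorem 6.** *Fix $\Delta>0$ and let $p=\gamma_1$.*

*(a) For each $T$ there are a Gaussian family containing $p$ and a $\Delta$-solver such that every mixture $q$ of at most $T$ answers satisfies*
$$\min\{\mathrm{TV}(q,p),D(q\|p)\}\ge(1-o(1))\,\Delta/\log T\qquad(T\to\infty).$$

*(b) There is a single such family and solver for which this minimum is at least $c/(\log T\,(\log\log T)^2)$ for all large $T$.*

Exact solvers are harder to handle, because a booster that guesses a useful component $s$ can obtain it by querying $r=s$. We hide the useful components among Gaussians that are thin in one random direction. For $\sigma\in(0,1]$ and a unit vector $v\in\mathbb R^m$, put
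$$\Sigma_v=I-(1-\sigma^2)vv^\top,\qquad s_v=\mathcal N(0,\Sigma_v).$$
Then $H(s_v)=H(\gamma_m)-\log(1/\sigma)$.

**Lemma 7.** *Let $\beta\in(0,1/2]$ and $m\ge C\sigma^{-24}\log(1/(\sigma\beta))$. Every subset of the unit sphere with uniform measure greater than $\beta$ contains vectors $v_1,\dots,v_n$ such that $\frac1n\sum_js_{v_j}$ is exactly a mixture of nondegenerate Gaussians whose entropies are bounded and have average at least $H(\gamma_m)-3$.*

By (2), every query therefore leaves almost all of the $s_v$ suboptimal by at least $\log(1/\sigma)-3$. On the other hand, slightly more than $1/\sigma$ of them mix to a good approximation of $\gamma_m$. An exact solver thus behaves as though it had an additional error of nearly $\log k$.

**Theorem 8.** *Let $k\ge1$ and $\Delta\ge0$, and consider any booster that makes $T$ calls.*

*(a) Let $\delta\in(0,1)$ and $\zeta\in(0,1/4]$ satisfy $\delta\log T\le J-C\log(1/\zeta)$. There are a Gaussian family in dimension $d\le Ck^{25}\log(T/\zeta)$ and a $\Delta$-solver such that $p=\gamma_d$ has $\mathrm{OPT}_k\le\zeta^2$, while with probability at least $1-\zeta$ the output $q$ satisfies*
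$$\mathrm{TV}(q,p)\ge\delta-2\zeta,\qquad D(q\|p)\ge\delta-2\sqrt{\delta\zeta}.$$

*(b) Let $a\ge1$, $0<\varepsilon\le1/25$ and $J\ge C\log(a/\varepsilon)$. Suppose that*
$$\log T\le\frac{J\,(a+\log(1/\varepsilon))}{8\varepsilon}.$$
*There are a Gaussian family, a $\Delta$-solver and a target with $\mathrm{OPT}_k\le a$ such that $D(q\|p)\ge\mathrm{OPT}_k+2\varepsilon$ with probability at least $0.99$.*

Let $\mathcal R(T,k,\Delta,a)$ be the minimax expected total variation error of boosters with $T$ calls, over all targets, families and $\Delta$-solvers with $\mathrm{OPT}_k\le a$.

**Corollary 9.** *Let $T\to\infty$ with $J/\log T\to\delta\in(0,1)$, $a\to0$ and $a=T^{-o(1)}$. Then*
$$\mathcal R(T,k,\Delta,a)\sim\frac{\log k+\Delta}{\log T}.$$
*The same formula holds for $k=1$, $a=0$ and fixed $\Delta>0$. Both statements remain true when only Gaussian families are allowed.*

**Discussion.** In the first regime, accuracy $\delta$ takes $(ke^\Delta)^{(1+o(1))/\delta}$ calls. In its stated range, Theorem 8(b) shows that $\log T\ge cB$ is necessary in KL divergence, while Theorem 5 shows that $\log T\ge CB\log B$ is sufficient.

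For the exponential separation, take $\Delta=0$, $\zeta=k^{-c}$ and $\delta=16\zeta$, with $c$ small and $k$ large. After $\exp(k^c)$ calls to an exact solver, the KL error is still at least $8k^{-c}$, in dimension polynomial in $k$. On the same instance, Proposition 2 reaches error $k^{-c}$ in $k^2$ steps.

Finally, Theorem 5 cannot be extended to all families.

**Theorem 10.** *Let $k\ge2$ and $\varepsilon>0$, and consider any booster whose number of calls $T$ does not depend on the space. There are a finite space, a target with $\mathrm{OPT}_k=0$ and an exact solver such that $D(q\|p)\ge\log k-\varepsilon$ with probability at least $1-\varepsilon$.*

By Lemma 1 with $f=0$, a single call already guarantees $D(q\|p)\le\log k$.

## 5 Conclusion

An unmodified VI solver can be boosted, even when it is inaccurate, and a small change to the RELBO suffices. The optimal worst-case rate is logarithmic in the number of calls, and no choice of residuals, step sizes or corrective steps improves it. A polynomial rate requires either a different subproblem or additional knowledge of the family and solver.

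These results count solver calls and say nothing about the cost of a call. The lower bounds use specially constructed families. They leave open whether a residual algorithm has a polynomial dimension-free rate for the family of *all* Gaussians, or of all product measures. The factor $\log B$ between Theorems 5 and 8(b) also remains open.

## References

[1] T. Campbell and X. Li. Universal boosting variational inference. NeurIPS, 2019.

[2] Z. Cranko and R. Nock. Boosted density estimation remastered. ICML, 2019.

[3] G. Dresdner, S. Shekhar, F. Pedregosa, F. Locatello and G. Rätsch. Boosting variational inference with locally adaptive step-sizes. IJCAI, 2021.

[4] E. Egorov, K. Neklyudov, R. Kostoev and E. Burnaev. MaxEntropy pursuit variational inference. arXiv:1905.07855, 2019.

[5] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. 23, 2013.

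[6] X. Fernique. Intégrabilité des vecteurs gaussiens. C. R. Acad. Sci. Paris 270, 1970.

[7] Y. Freund. Boosting a weak learning algorithm by majority. Inform. Comput. 121, 1995.

[8] B. S. Guha, A. Bhattacharya and D. Pati. Statistical guarantees and algorithmic convergence issues of variational boosting. arXiv:2010.09540, 2020.

[9] F. Guo, X. Wang, K. Fan, T. Broderick and D. Dunson. Boosting variational inference. arXiv:1611.05559, 2016.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 1963.

[11] T. Huix, A. Korba, A. Durmus and E. Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. ICML, 2024.

[12] T. Jaakkola and M. Jordan. Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*, 1998.

[13] R. Jain, J. Radhakrishnan and P. Sen. Privacy and interaction in quantum communication complexity and a theorem about the relative entropy of quantum states. FOCS, 2002.

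[14] J. Li and A. Barron. Mixture density estimation. NIPS, 1999.

[15] F. Locatello, R. Khanna, J. Ghosh and G. Rätsch. Boosting variational inference: an optimization perspective. AISTATS, 2018.

[16] F. Locatello, G. Dresdner, R. Khanna, I. Valera and G. Rätsch. Boosting black box variational inference. NeurIPS, 2018.

[17] A. Miller, N. Foti and R. Adams. Variational boosting: iteratively refining posterior approximations. ICML, 2017.

[18] V. Milman and G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer, 1986.

[19] E. Nelson. The free Markoff field. J. Funct. Anal. 12, 1973.

[20] R. Schapire. The strength of weak learnability. Machine Learning 5, 1990.

[21] I. Tolstikhin, S. Gelly, O. Bousquet, C.-J. Simon-Gabriel and B. Schölkopf. AdaGAN: boosting generative models. NIPS, 2017.

## A Proofs of the main results

We use the following standard facts.

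- **Donsker-Varadhan.** If $f$ is bounded below, then $\mathbb E_qf\le D(q\|p)+\log\mathbb E_pe^f$.
- **Data processing.** For any event $G$, $D(q\|p)\ge q(G)\log(1/p(G))-h_2(q(G))$, where $h_2$ is the binary entropy.
- **Hypercontractivity** [19]. Let $X,Y$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. If $y,y'>1$ and $(y-1)(y'-1)\ge\rho^2$, then $\Pr(X\in E,Y\in F)\le\gamma_d(E)^{1/y}\gamma_d(F)^{1/y'}$.
- **Concentration on the sphere** [18]. If two subsets of the unit sphere of $\mathbb R^m$ are at distance at least $x$, one of them has uniform measure at most $2e^{-cmx^2}$.

### A.1 Lemma 1 and Proposition 2

*Proof of Lemma 1.* Write $q^\star=\sum_iw_is_i^\star$ with all $w_i>0$. Since $s_i^\star\le q^\star/w_i$,
$$\sum_iw_iD(s_i^\star\|p)\le D(q^\star\|p)+\sum_iw_i\log(1/w_i)\le D(q^\star\|p)+\log k .$$
Also $-\lambda\mathcal L(s;r)=\lambda D(s\|p)+\mathbb E_sf$. Average the inequalities $\mathcal L(s;r)\ge\mathcal L(s_i^\star;r)-\Delta$ with weights $w_i$. ∎

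*Proof of Proposition 2.* Gibbs' inequality gives $\mathbb E_{q_{t-1}}\log(q_t/p)\le D(q_{t-1}\|p)$. Since $tq_t=(t-1)q_{t-1}+s_t$, induction yields
$$T\,D(q_T\|p)\le\sum_{t\le T}\mathbb E_{s_t}\log(q_t/p) \tag{3}$$
for any components with $D(s_t\|p)<\infty$.

Let $q^\star=\sum_iw_is_i^\star$ have finite divergence. By Jensen's inequality and $w_is_i^\star\le q^\star$,
$$\sum_iw_i\,\mathbb E_{s_i^\star}\log\frac{(t-1)q_{t-1}+s_i^\star}{tq^\star}\le\log\frac{t-1+k}{t}\le\frac{k-1}{t}.$$
Hence the $t$-th term of (3) is at most $D(q^\star\|p)+k/t$. This also shows that $D(s_t\|p)<\infty$, because $s_t\le tq_t$. Sum over $t$. ∎

### A.2 Theorem 3

We may assume $D(q^\star\|p)<\infty$, so that $s_t\ll p$ by Lemma 1. Put
$$u_t=s_t/p,\qquad\bar u_t=\min(u_t,M),\qquad X_t=\sum_{j\le t}(u_j-1).$$
Let $\Phi(x)=\int_0^x\min(1,\alpha y_+)\,dy$. Then $0\le\Phi'\le1$, the derivative $\Phi'$ is $\alpha$-Lipschitz, $\Phi(x)\ge x_+-1/(2\alpha)$, and $f_t=\Phi'(X_{t-1})$. Moving first by $\bar u_t-1$ and then by $u_t-\bar u_t\ge0$ gives
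$$\Phi(X_t)-\Phi(X_{t-1})\le f_t\,(u_t-1)+\frac\alpha2(\bar u_t-1)^2+(u_t-M)_+ .$$

We have $\mathbb E_p(\bar u_t-1)^2\le M+1$. By convexity, $u\log u-u+1\ge(u-M)_+\log M$, so $\mathbb E_p(u_t-M)_+\le\lambda D(s_t\|p)$. Therefore
$$
\begin{aligned}
\mathbb E_p[\Phi(X_t)-\Phi(X_{t-1})]&\le\mathbb E_{s_t}f_t+\lambda D(s_t\|p)-\mathbb E_pf_t+\tfrac\alpha2(M+1)\\
&\le\mathrm{TV}(q^\star,p)+\lambda\big(D(q^\star\|p)+J\big)+\tfrac\alpha2(M+1),
\end{aligned}
$$
by Lemma 1 and $0\le f_t\le1$. Sum over $t$ and use
$$T\,\mathrm{TV}(q_T,p)=\mathbb E_p(X_T)_+\le\mathbb E_p\Phi(X_T)+1/(2\alpha).$$
The choice of $\alpha$ gives the claim. ∎

### A.3 Lemma 4

Call a density $m$ *$(L,u)$-good* if $E=\{s>e^Lm\}$ has $s(E)\le e^{-u}$. We claim that if $m$ is $(L,u)$-good and $u\ge9$, then $Sm$ is $\big(4L+\log2,\ (2\sqrt u-5/2)^2\big)$-good.

Let $X_1,\dots,X_4$ be independent with law $s$, and let $Y=(X_1+X_2+X_3-X_4)/2$, which also has law $s$. Since $m\ge e^{-L}s$ outside $E$, for almost every $z$ we have
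$$Sm(z)\ge e^{-4L}s(z)\Pr(X_1,\dots,X_4\notin E\mid Y=z).$$
Thus $Sm\ge\frac12e^{-4L}s$ outside the set
$$F=\Big\{z:\sum_i\Pr(X_i\in E\mid Y=z)>1/2\Big\}.$$

After standardizing $s$, each pair $(X_i,Y)$ has cross-covariance $\pm I/2$. For $y>1$ and $y'=1+1/(4(y-1))$, hypercontractivity gives
$$\tfrac12s(F)\le\sum_i\Pr(X_i\in E,\,Y\in F)\le4e^{-u/y}s(F)^{1/y'} .$$
Since $1-1/y'=1/(4y-3)$, we obtain $\log(1/s(F))\ge(4y-3)(u/y-\log8)$. Take $y=\sqrt{3u/(4\log8)}>1$. The right side becomes $(2\sqrt u-\sqrt{3\log8})^2$, and $\sqrt{3\log8}<5/2$. This proves the claim.

Starting from $u=9$, induction shows that $S^jm$ is $(L_j,u_j)$-good with
$$L_j=4^jL+\tfrac{4^j-1}{3}\log2\le4^j(L+1),\qquad u_j=(5/2+2^{j-1})^2\ge4^{j-1}.$$
Because $\widehat m\ge2^{-j-1}S^jm$ and $(j+1)\log2\le4^j$, the density $\widehat m$ is $(4^j(L+2),4^{j-1})$-good for every $j$. Given $u\ge1$, take the least $j$ with $4^{j-1}\ge u$. Then $4^j\le16u$. ∎

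### A.4 Theorem 5

Note that $B\ge\max\{3,1/\varepsilon\}$. Put $g_t=pe^{f_t}$. In both variants $g_t\ge q_{t-1}+\eta p$ and $\int g_t\le1+2\eta$.

**Step 1: reduction to a remainder.** Lemma 1 and the Donsker-Varadhan inequality, followed by an infimum over $q^\star$, give
$$\lambda D(s_t\|p)+\mathbb E_{s_t}f_t\le(1+\lambda)\mathrm{OPT}_k+\lambda J+2\eta . \tag{4}$$
Since $f_t\ge\log\eta$, it follows that
$$D(s_t\|p)\le a+J+\frac{a+2\eta+\log(1/\eta)}{\lambda}\le9B,\qquad\mathbb E_{s_t}\log_+\frac{s_t}{p}\le9B+1\le10B . \tag{5}$$

Define
$$E_t=\{s_t>\eta(t-1)q_{t-1}\},\qquad\pi_t=s_t(E_t),\qquad R_t=\mathbb E_{s_t}\big[1_{E_t}\log_+(s_t/g_t)\big].$$
Outside $E_t$ we have $q_t\le(1+\eta)g_t$, and everywhere $q_t\le\max(g_t,s_t)$. Hence
$$\mathbb E_{s_t}\log(q_t/p)\le\mathbb E_{s_t}f_t+\eta+R_t .$$
Combine this with (3), (4) and the convexity bound $\sum_tD(s_t\|p)\ge T\,D(q_T\|p)$. After dividing by $(1+\lambda)T$,
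$$D(q_T\|p)\le\mathrm{OPT}_k+\lambda J+3\eta+\bar R,\qquad\bar R=\frac1T\sum_tR_t .$$
As $\lambda J+3\eta\le5\varepsilon/8$, it suffices to prove $\bar R\le\varepsilon/4$. By (5) and $g_t\ge\eta p$, we always have $R_t\le CB$.

**Step 2: the events $E_t$ are rare on average.** Fix $z$ and let $t^*$ be the last round with $z\in E_{t^*}$. Such a round exists because $E_1=\mathbb R^d$. Then
$$\sum_ts_t(z)1_{E_t}(z)\le\sum_{t\le t^*}s_t(z)\le(1+1/\eta)\max_ts_t(z).$$

By (5) and Markov's inequality, Lemma 4 applies to every $s_t$ with $m=p$ and $L=10e^9B$. Since $\log T\ge CB$, it gives $s_t\{s_t>\sqrt T\,\widehat p\}\le T^{-c/B}$. Therefore $\int\max_ts_t\le\sqrt T+T^{1-c/B}$, and
$$\bar\pi:=\frac1T\sum_t\pi_t\le CB\,T^{-c/B}. \tag{6}$$

**Step 3: Variant 2.** If $\pi_t\le e^{-9}$, then $t\ge2$ and $s_t\{s_t>Tq_{t-1}\}\le e^{-9}$. Lemma 4 with $m=q_{t-1}$, together with $g_t\ge\eta\widehat q_{t-1}$, gives
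$$\|\log_+(s_t/g_t)\|_{L^2(s_t)}\le C\log T .$$
So $R_t\le C\sqrt{\pi_t}\log T$ by Cauchy-Schwarz. If $\pi_t>e^{-9}$, the same bound follows from $R_t\le CB$.

Put $x=(\log T)/B$. By (6) and Jensen's inequality, $\bar R\le CB^{3/2}xe^{-cx}$. Once $x\ge C\log B$, this is at most $1/(4B)\le\varepsilon/4$. This proves (b).

**Step 4: Variant 1.** We show that almost every component overlaps an earlier one. Let $G_t=\{s_t\ge p/2\}$, so that $s_t(G_t)\ge1/2$. Data processing and (5) give $p(G_t)\ge\beta:=e^{-18B}/4$.

Call round $t$ *new* if $p(G_t\cap G_j)<\beta^2/2$ for all $j<t$. Suppose there are $N$ new rounds, and let $U$ be the sum of their indicators $1_{G_t}$. Then $\mathbb E_pU\ge N\beta$, and
$$(\mathbb E_pU)^2\le\mathbb E_pU^2\le\mathbb E_pU+N^2\beta^2/2\le\mathbb E_pU+(\mathbb E_pU)^2/2 .$$
Hence $N\le2/\beta$, and new rounds contribute at most $CBe^{18B}/T$ to $\bar R$.

In any other round there is $j<t$ with $\int\sqrt{s_ts_j}\ge\beta^2/4$. So $b:=-\log\int\sqrt{s_ts_j}\le38B$. Choose affine coordinates in which $s_j=\gamma_d$ and $s_t=\mathcal N(\mu,\mathrm{diag}(\theta_i))$. Then
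$$b=\frac14\sum_i\left[\frac{\mu_i^2}{1+\theta_i}+\log\frac{(1+\theta_i)^2}{4\theta_i}\right]\ge\frac14\sum_i\left[\frac{\mu_i^2}{1+\theta_i}+\frac{(\theta_i-1)^2}{(1+\theta_i)^2}\right].$$
The equality and the definition of $\kappa$ show that every $\theta_i$ lies in $[1/K,K]$, where $K=\min\{\kappa,4e^{152B}\}$.

Under $s_t$, the variable $\log(s_t/s_j)$ has mean and variance
$$\tfrac12\sum_i(\theta_i-1-\log\theta_i+\mu_i^2)\le CKb,\qquad\sum_i\big(\tfrac12(\theta_i-1)^2+\theta_i\mu_i^2\big)\le CK^2b .$$
Here we used $\theta-1-\log\theta\le(\theta-1)^2/\theta$. Since $g_t\ge s_j/T$, Cauchy-Schwarz gives $R_t\le\sqrt{\pi_t}\,(\log T+CKB)$. By (6),
$$\bar R\le CB^{3/2}(x+K)e^{-cx}+CBe^{(18-x)B}.$$
This is at most $\varepsilon/4$ once $x\ge C\log(KB)$. Finally, $\log(KB)\le C\min\{B,\log(\kappa B)\}$, which proves (a). ∎

### A.5 Decoys on the line and Theorem 6

Let $\varphi$ and $\Psi$ be the density and upper tail function of $\gamma_1$. Given $T\ge1$, $\delta\in(0,1)$ and $\zeta,\xi\in(0,1/4]$, define $h,w,\tau$ by
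$$\Psi(h)=\delta,\qquad2\Psi(w)=\zeta,\qquad\tau=\xi/(Tw).$$
Then $1\le w\le\sqrt{2\log(1/\zeta)}$. Put $A=(h,\infty)$ and
$$\mathcal D_1=\{\mathcal N(\theta,x^2):\ x>0,\text{ and }x\le\tau\text{ or }\theta+wx\le h\}.$$

**Lemma 11.** *(i) For every mixture $q$ of at most $T$ members of $\mathcal D_1$ there is $A'\subseteq A$ with $\gamma_1(A\setminus A')\le\xi$ and $q(A')\le\zeta$. If $\xi=\zeta$, then $\mathrm{TV}(q,\gamma_1)\ge\delta-2\zeta$ and $D(q\|\gamma_1)\ge\delta-2\sqrt{\delta\zeta}$.*

*(ii) The density $\gamma_1$ is a mixture of members of $\mathcal D_1$ with average entropy $H(\gamma_1)-\ell$, where*
$$0\le\ell\le\delta\log(T/\xi)+C\log(1/\zeta).$$

*(iii) If $x_0\in(0,1)$ and $wx_0\le h$, then also $\ell\le\log(1/x_0)+\delta\log(1/\tau)+w\varphi(h-wx_0)$.*

*Proof.* (i) For each component with $x\le\tau$, remove $[\theta-w\tau,\theta+w\tau]$ from $A$. The removed set has Gaussian measure at most $Tw\tau=\xi$. Every component, of either kind, gives the remaining set $A'$ mass at most $\zeta$. The total variation bound follows. The KL bound is trivial for $\delta\le2\zeta$. Otherwise,
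$$D(q\|\gamma_1)\ge\int_{A'}(\sqrt q-\sqrt{\gamma_1})^2\ge(\sqrt{\delta-\zeta}-\sqrt\zeta)^2\ge\delta-2\sqrt{\delta\zeta}.$$

(ii) Let $W$ be a standard Brownian motion, and let $\rho$ be the first time $t$ at which $\mathcal N(W_t,1-t)\in\mathcal D_1$. Then $\rho\le1-\tau^2$. By the strong Markov property, $\gamma_1=\mathbb E\,\mathcal N(W_\rho,1-\rho)$. The average entropy loss is
$$\ell=\mathbb E\log\frac1{\sqrt{1-\rho}}=\int_0^1\Pr(\rho>1-x^2)\,\frac{dx}x\le\int_\tau^1G(x)\,\frac{dx}x, \tag{7}$$
where $G(x)=\Psi\big((h-wx)/\sqrt{1-x^2}\big)$.

For $x\le1/2$, the boundedness of $\varphi(y)$ and $|y|\varphi(y)$ gives $G(x)\le\delta+Cx^2+wx$. Thus $G(x)\le\delta+\min(1,Cwx)$ for all $x\in(0,1)$. Integrating gives $\ell\le\delta\log(1/\tau)+1+\log(Cw)$, which implies (ii).

(iii) For $x\le x_0$ we have $h-wx\ge0$, and therefore
$$G(x)\le\Psi(h-wx)\le\delta+wx\,\varphi(h-wx_0). \tag{8}$$
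Use this in (7), together with $G\le1$ for $x>x_0$. ∎

*Proof of Theorem 6.* Suppose $\ell<\Delta$. By (2) with $n=1$, any $(\Delta-\ell)$-solver for the decoys is a $\Delta$-solver for the decoys together with $\gamma_1$.

We always take $\zeta=\xi=\delta/\log(1/\delta)$. As $\delta\to0$, both $h$ and $w$ are asymptotic to $\sqrt{2\log(1/\delta)}$. So for fixed $x_0<1$ and small $\delta$, we have $wx_0\le h$ and $w\varphi(h-wx_0)\le\delta^{c_0}$, with $c_0=c_0(x_0)>0$. Both bounds in Lemma 11(i) are then $(1-o(1))\delta$.

(a) Fix $\beta\in(0,1)$. Take $\delta=(1-\beta)\Delta/\log T$ and $x_0=e^{-\beta\Delta/2}$. Lemma 11(iii) gives $\ell\le(1-\beta/2)\Delta+o(1)<\Delta$ for large $T$. Since $\beta$ is arbitrary, (a) follows.

(b) Let $\mathcal D_1^{(j)}$ be the decoy set for $T_j=2^{2^j}$ and $\delta_j=2^{-j}j^{-2}$. Use the decoys $\bigcap_{j\ge j_0}\mathcal D_1^{(j)}$. Let $\rho$ be the first time that $\mathcal N(W_t,1-t)$ enters this closed set, with $\rho=1$ if it never does. A union bound gives
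$$\Pr(\rho>1-x^2)\le\sum_{j\ge j_0}G_j(x)1_{\{x>\tau_j\}}.$$
With $x_0=e^{-\Delta/2}$, the computation in (7) and (8) yields
$$\ell\le\Delta/2+\sum_{j\ge j_0}\big(\delta_j\log(1/\tau_j)+\delta_j^{c_0}\big).$$
The summands are $O(j^{-2})$, so $\ell<\Delta$ for large $j_0$. In particular $\rho<1$ almost surely, so the decomposition of $\gamma_1$ is valid. For $T_{j-1}<T\le T_j$ and large $j$, Lemma 11(i) bounds both errors below by $\delta_j/2\ge c/(\log T\,(\log\log T)^2)$. ∎

### A.6 Lemma 7

**Step 1: an identity in the plane.** Let $g_\phi$ be the centered Gaussian on $\mathbb R^2$ with precision $c_1$ in direction $\phi$ and precision $c_2$ in the orthogonal direction. Put $\Lambda(\psi)=c_1\cos^2\psi+c_2\sin^2\psi$. Then
$$g_\phi(z)=\frac{\sqrt{c_1c_2}}{2\pi}\exp\big(-|z|^2\Lambda(\phi-\arg z)/2\big).$$
Averaging over $\phi$ gives
$$\int_0^{2\pi}g_\phi\,\frac{d\phi}{2\pi}=\int_0^\pi\mathcal N\big(0,I/\Lambda(\psi)\big)\,\frac{\sqrt{c_1c_2}}{\pi\Lambda(\psi)}\,d\psi .$$
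Under the mixing law on the right, $y=\sqrt{c_1/c_2}\cot\psi$ is standard Cauchy, and $\Lambda(\psi)\le c_2(1+y^2)$. Since $\mathbb E\log(1+y^2)=\log4$, the components on the right have average entropy at least $H(\gamma_2)-\log(4c_2)$. This bound does not depend on $c_1$.

**Step 2: a nearly planar configuration.** Let $V$ be the given set, and let $n=\lceil C_0\sigma^{-3}\rceil$ for a large universal $C_0$. By concentration and the assumption on $m$, the $n^{-4}$-neighborhood of $V$ has measure greater than $1-1/n$.

Choose a uniformly random orthonormal pair $e_1,e_2$, and put $u_\phi=e_1\cos\phi+e_2\sin\phi$. Each $u_\phi$ is uniform on the sphere. By a union bound, we can fix a pair for which there are $v_1,\dots,v_n\in V$ with $|v_j-u_{2\pi j/n}|\le n^{-4}$.

Let $E=\mathrm{span}(e_1,e_2)$ and $F=\mathrm{span}(e_1,e_2,v_1,\dots,v_n)$, with orthogonal projections $P_E$ and $P_F$. Set $v(\phi)=v_j$ for $\phi\in(2\pi(j-1)/n,2\pi j/n]$. For unit vectors, $\|uu^\top-vv^\top\|\le|u-v|$. Applying this through the intermediate vector $u_{2\pi j/n}$ gives
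$$-\mathbf N\preceq\Sigma_{v(\phi)}-\Sigma_{u_\phi}\preceq\mathbf N,\qquad\mathbf N=\frac{2\pi}nP_E+n^{-4}P_F .$$

**Step 3: removing the perturbation exactly.** Put
$$\mathbf B=\frac{\sigma^2}4P_E+n^{-2}P_F,\qquad\Gamma_\phi=\Sigma_{u_\phi}-\mathbf B,\qquad\mathbf C_\phi=\Sigma_{v(\phi)}-\Gamma_\phi .$$
On $E$, the matrix $\Gamma_\phi$ has an eigenvalue at least $\sigma^2/2$ along $u_\phi$ and one at least $1/2$ orthogonally to it. Neither depends on $\phi$. It equals $(1-n^{-2})I$ on $F\cap E^\perp$, which has dimension at most $n$, and $I$ on $F^\perp$.

The matrix $\mathbf C_\phi$ is supported on $F$, where $0\prec\mathbf B-\mathbf N\preceq\mathbf C_\phi\preceq\mathbf B+\mathbf N$. Comparing densities on $F$ gives $\mathcal N(0,\mathbf C_\phi)\ge\omega\,\mathcal N(0,\mathbf B-\mathbf N)$, with
$$\omega=\sqrt{\frac{\det_F(\mathbf B-\mathbf N)}{\det_F(\mathbf B+\mathbf N)}}\ge\Big(1-\frac C{n\sigma^2}\Big)\Big(\frac{1-n^{-2}}{1+n^{-2}}\Big)^{n/2}\ge1-\frac{C}{n\sigma^2}.$$
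Since $s_{v(\phi)}=\mathcal N(0,\Gamma_\phi)*\mathcal N(0,\mathbf C_\phi)$, there are probability measures $\nu_\phi$ such that, for uniform $\phi$,
$$\frac1n\sum_js_{v_j}=\omega\,\big(\mathbb E_\phi\,\mathcal N(0,\Gamma_\phi)\big)*\mathcal N(0,\mathbf B-\mathbf N)+(1-\omega)\,\mathbb E_\phi\big[\mathcal N(0,\Gamma_\phi)*\nu_\phi\big].$$

Regard each convolution as a mixture of translates of its first factor. Translation does not change entropy. In the first term, also apply Step 1 on $E$, where $c_2\le2$.

The average entropy lost on $E$ is then at most $\log8$ in the first term and at most $\log(2/\sigma)$ in the second. In both, the loss on $E^\perp$ is at most $-\frac n2\log(1-n^{-2})\le1/n$. The total average loss is at most
$$\log8+\frac1n+\frac{C\log(2/\sigma)}{n\sigma^2}\le3$$
for large $C_0$. All components have covariance between $\frac{\sigma^2}2I$ and $I$, so their entropies are bounded. ∎

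### A.7 Theorem 8 and Corollary 9

**The construction.** Take $T,\delta,\zeta,\xi$ as in Lemma 11. Assume, for a large universal $C_1$, that
$$\delta\log(T/\xi)\le J-C_1\log(1/\zeta). \tag{9}$$
Put $\sigma=\min\{1,1/(k\zeta^2)\}$ and $\beta=\zeta/(kT)$. Since $\log(1/\sigma)\ge\log k-2\log(1/\zeta)$, Lemma 11(ii) gives
$$\ell\le\log(1/\sigma)+\Delta-4. \tag{10}$$

Choose $m\ge k$ large enough for Lemma 7. As $\sigma\ge1/k$, we can have $d=m+1\le Ck^{25}\log(T/\zeta)$. Let $\mathcal D$ consist of all products $s\otimes s'$, where $s$ is a nondegenerate Gaussian on $\mathbb R^m$ and $s'\in\mathcal D_1$. Draw a uniformly random orthonormal frame $v_1^\star,\dots,v_k^\star$, and set
$$\mathcal Q=\mathcal D\cup\{s_{v_i^\star}\otimes\gamma_1:i\le k\}.$$

**A good mixture exists.** Let $\bar s=\frac1k\sum_is_{v_i^\star}$. Under $\gamma_m$, the ratios $s_{v_i^\star}/\gamma_m$ are independent. Each has mean one and second moment $1/(\sigma\sqrt{2-\sigma^2})\le1/\sigma$. Therefore
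$$D(\bar s\|\gamma_m)\le\chi^2(\bar s\|\gamma_m)\le(1/\sigma-1)/k\le\zeta^2. \tag{11}$$

**The solver returns only decoys.** For a query $r$, let $M_r=\sup_{s\in\mathcal D}\mathcal L(s;r)$ and
$$V_r=\{v:\mathcal L(s_v\otimes\gamma_1;r)>M_r+\Delta-1\}.$$
We claim that $V_r$ has measure at most $\beta$. Otherwise $M_r<\infty$, and Lemma 7 supplies $v_1,\dots,v_n\in V_r$. Take the product of its decomposition with that of Lemma 11(ii). This writes $\frac1n\sum_js_{v_j}\otimes\gamma_1$ as a mixture of members of $\mathcal D$ with average entropy at least $H(\gamma_d)-3-\ell$. By (2) and (10),
$$M_r\ge\frac1n\sum_j\mathcal L(s_{v_j}\otimes\gamma_1;r)+1-\Delta>M_r,$$
a contradiction.

Fix a $\min(\Delta,1)$-solver $\mathcal O$ for $\mathcal D$, independently of the frame. If no $v_i^\star$ lies in $V_r$, then $\mathcal O(r)$ is a valid answer for a $\Delta$-solver for $\mathcal Q$. Let the solver for $\mathcal Q$ return $\mathcal O(r)$ in that case, and any valid answer otherwise.

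Now run the booster against $\mathcal O$. Its $T$ queries are independent of the frame. With probability at least $1-kT\beta=1-\zeta$, none of the corresponding sets $V_r$ contains any $v_i^\star$. On that event, the run against the solver for $\mathcal Q$ is identical.

By averaging, we can fix a frame for which this event has probability at least $1-\zeta$ over the booster's randomness. On the event, the last marginal of the output is a mixture of at most $T$ members of $\mathcal D_1$. So Lemma 11(i) applies to it.

*Proof of Theorem 8(a).* Take $\xi=\zeta$ and $p=\gamma_d$. The hypothesis implies (9), and (11) gives $\mathrm{OPT}_k\le\zeta^2$. Lemma 11(i) gives both lower bounds, since passing to a marginal increases neither total variation nor KL divergence. ∎

*Proof of Theorem 8(b).* Take
$$\delta=\frac{4\varepsilon}{a+\log(1/\varepsilon)}\le\varepsilon,\qquad\zeta=\delta^2,\qquad\xi=\delta^3e^{-a}.$$
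Then $\delta\log T\le J/2$, $\delta\log(1/\xi)\le2$ and $\log(1/\zeta)\le4\log(a/\varepsilon)$, so (9) holds. Let $p=\gamma_m\otimes p_1$, where
$$p_1=(1-e^{-a})\,\gamma_1(\cdot\mid A)+e^{-a}\,\gamma_1(\cdot\mid A^c).$$
Put $L=a+\log(1/\delta)\ge4$. Comparing with $\bar s\otimes\gamma_1$ and using (11),
$$\mathrm{OPT}_k\le\zeta^2+\delta\log\frac\delta{1-e^{-a}}+(1-\delta)\log\frac{1-\delta}{e^{-a}}\le a-\delta L+\delta\le a .$$

Let $G$ be the event that the last coordinate lies outside the set $A'$ of Lemma 11(i). Then $q(G)\ge1-\zeta$ and $p(G)\le e^{-a}+\xi/\delta=(1+\zeta)e^{-a}$. By data processing,
$$D(q\|p)\ge(1-\zeta)(a-\zeta)-\zeta\log(e/\zeta)\ge a-3\delta^2L .$$
Hence
$$D(q\|p)-\mathrm{OPT}_k\ge\delta L\,(1-1/L-3\delta)\ge\delta L/2\ge2\varepsilon .$$
This holds with probability at least $1-\delta^2\ge0.99$. ∎

*Proof of Corollary 9.* For the upper bounds, use Theorem 3 with $M=T/\log^4T$, together with Pinsker's inequality $\mathrm{TV}(q^\star,p)\le\sqrt{D(q^\star\|p)/2}$. For the first lower bound, apply Theorem 8(a) with $\zeta=\sqrt a$ and any fixed $\delta'<\delta$. Its hypothesis holds for large $T$ because $\log(1/a)=o(\log T)$. The second lower bound is Theorem 6(a). ∎

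### A.8 Theorem 10

Let $p$ be uniform on $N$ points, where $N$ is a large multiple of $k$. Put $n=\lfloor N\log k/\log N\rfloor$ and $\beta=n/N$. Let $\mathcal D$ be the set of distributions that have an atom of mass at least $\beta$. This set is compact and the ELBO is upper semicontinuous, so the ELBO attains its maximum there.

Partition the points uniformly at random into $k$ equal blocks. Let $\mathcal Q$ consist of $\mathcal D$ and the uniform distributions $U_1,\dots,U_k$ on the blocks. Then $\mathrm{OPT}_k=0$.

Fix a query $r$ and order the points by decreasing $r$. Let $s^\circ\in\mathcal D$ put mass $\beta$ on the first point and mass $1/N$ on each of the next $N-n$ points. Then
$$H(s^\circ)=\log N-\beta\log n>\log(N/k)=H(U_i).$$
The first $j$ points have $s^\circ$-mass $\min\{1,(j+n-1)/N\}$. Their $U_i$-mass has mean $j/N$. By Hoeffding's inequality for sampling without replacement [10], it exceeds their $s^\circ$-mass with probability at most $\exp(-2(n-1)^2/(kN))$.

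If this happens for no $i$ and $j$, stochastic domination gives $\mathbb E_{s^\circ}\log r\ge\mathbb E_{U_i}\log r$ for all $i$. A maximizer over $\mathcal D$ is then a maximizer over $\mathcal Q$.

As in A.7, run the booster against a fixed exact solver for $\mathcal D$. All its answers are exact for $\mathcal Q$, except with probability at most $TkN\exp(-2(n-1)^2/(kN))$, which tends to zero. By averaging, we can fix a partition with this failure probability.

When all answers are decoys, the output puts mass at least $\beta$ on a set $G$ of at most $T$ points. The Donsker-Varadhan inequality with $f=\log(n/T)\,1_G$ gives
$$D(q\|p)\ge\beta\log(n/T)-\beta .$$
The right side tends to $\log k$ as $N\to\infty$. ∎

## B Unknown normalizing constant

Suppose that only $\tilde p=Zp$ is available and that $\mathrm{OPT}_k\le a$. By Lemma 1, the answer $s_1$ to the query $\tilde p$ satisfies
$$\mathcal L(s_1;\tilde p)\le\log Z\le\mathcal L(s_1;\tilde p)+a+J .$$
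Run Algorithm 1 with $\tilde p/Z'$ in place of $p$, for each $Z'$ in a geometric grid covering this range.

**Variants 1 and 2.** Use grid ratio 2. Some $Z'$ lies in $[Z,2Z]$. Up to a rescaling of the queries, that run replaces the floor $\eta p$ by $\eta'p$ with $\eta'\in[\eta/2,\eta]$. This changes only the constants in A.4. Return the output with the largest ELBO. The number of calls grows by a factor $O(1+a+J)$.

**Variant 0.** Use grid ratio $1+\zeta$, with $0<\zeta\le1$. For some grid point, $\theta=Z/Z'$ lies in $[1/(1+\zeta),1]$. Repeat A.2 with $u_t-\theta$ in place of $u_t-1$ and $\alpha/\theta$ in place of $\alpha$. This gives
$$\int(q_T-\tilde p/Z')_+\le\mathrm{TV}(q^\star,p)+\frac{D(q^\star\|p)+J}{\log M}+2\sqrt{\frac{M+1}T}+\zeta .$$
The left side is the expectation of a known $[0,1]$-valued function under $q_T$. Given a desired accuracy $\varepsilon$ at least as large as the right side, return the run with the largest $Z'$ whose left side is at most $\varepsilon$. This $Z'$ is at least $Z$, so $\mathrm{TV}(q_T,p)\le\varepsilon$.

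The number of calls grows by a factor $O((1+a+J)/\zeta)$. With $\zeta=\log^{-2}T$, this factor is polylogarithmic in the regimes of Corollary 9, so the leading constant is unchanged.
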